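# Causal Measurement Dependence in Bell's Theorem: Exactly Reproducing Maximal Entanglement Costs $d\log d$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bell violation can be explained classically if the source is allowed to influence the measurement settings. Embedding the test in a causal network bounds this influence from above, which raises the question of how much influence quantum theory requires. Here we answer it for exact reproduction of the statistics, with independently distributed settings, in the worst case over measurements. For a pure bipartite state of large local dimension $d$ and squared Schmidt coefficients $p_i$, the required mutual information between source and settings is $\sum_i\max\{0,\log_2(d^2p_i)\}+O(d\log\log d)$. For $n$ ebits this is $(1+o(1))n2^n$ bits, whereas $n$ bits suffice if the settings may influence the source. The same formula gives the expected two-way communication needed for exact simulation. This closes the gap between the bounds $\Omega(2^n)$ and $O(n2^n)$ and fixes the leading constant.

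## I. Introduction

Bell's theorem [1] assumes that the settings $X,Y$ are independent of the hidden variable $\Lambda$. Without this assumption every correlation has a local explanation [2]. The meaningful question is therefore how large the mutual information $I(X,Y:\Lambda)$ has to be. For projective measurements on a singlet, a fraction of a bit is enough [3, 4].

Chaves *et al.* [5], building on Fritz [6], made this quantity testable. They placed the Bell experiment in a triangle network whose third node produces a record $R$ of the settings, independent of $\Lambda$, and proved that

$$I(X,Y:\Lambda)\le H(X,Y|R).\tag{1}$$

Every lower bound on measurement dependence then gives a network Bell inequality (see also [7]). It is natural to ask how imperfect the record can be before a given entangled state stops certifying nonclassicality.

In this network, dependence runs from the source to the settings. Hall and Branciard [8] call such models *causal*. They showed that the maximal quantum CHSH violation costs about $0.080$ bits in a causal model, against $0.046$ bits in an unrestricted, retrocausal one. We determine the causal cost of high-dimensional pure states up to an additive $O(d\log\log d)$. The gap between the two kinds of model turns out to be exponential.

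The result also settles a question about communication. Brassard, Cleve and Tapp [9] proved that exactly simulating measurements on $n$ ebits takes $\Omega(2^n)$ bits. Massar, Bacon, Cerf and Cleve [10] gave a protocol using $O(n2^n)$ bits on average. The later lower bounds on expected two-way communication that we know of are at most linear in the dimension, as is the related bound for channel simulation in [11]. We show that the answer is $(1+o(1))n2^n$.

The main new ingredient is geometric. Suppose two independent random vectors are typically nearly orthogonal but never exactly so. We show that they must lose about $d\log d$ bits of entropy between them. This resembles the Blaschke–Santaló inequality, but it assumes neither convexity nor a uniform bound on the inner products.

Section II defines the costs and states the result. Section III states the geometric theorem, and Sec. IV derives the bounds from it. Section V returns to the network, and Sec. VI discusses limitations. The appendices prove the geometric theorem.

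## II. Freedom of choice in a causal model

Logarithms are in base two, and $\log^+t=\max\{0,\log t\}$. An *experiment* on a state consists of finitely many POVMs for each party, each with finitely many outcomes, together with a product distribution $p(x)p(y)$ of settings.

### A. Causal and retrocausal dependence

A *causal model* of an experiment is an exact decomposition

$$p(a,b,x,y)=\int p(a,x|\lambda)\,p(b,y|\lambda)\,p(d\lambda).\tag{2}$$

The settings are independent both with and without conditioning on $\Lambda$, so $I(X,Y:\Lambda)=I(X:\Lambda)+I(Y:\Lambda)$.

A *retrocausal model* requires only that $p(a,b|x,y,\lambda)$ factorize, and allows any $p(\lambda|x,y)$. For a pure state $\psi$, such a model never needs more bits than the entanglement entropy $E(\psi)$.

This follows from a known reweighting argument [3, 12]. Dephasing $\psi$ in its Schmidt basis gives a separable state $\rho$. The behaviour $p_\rho$ of that state is a mixture $q(\lambda)$ of deterministic local strategies. Put

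$$p(\lambda|x,y)=q(\lambda)\,\frac{p(a,b|x,y)}{p_\rho(a,b|x,y)},$$

where $a,b$ are the answers of $\lambda$ to $x,y$. This reproduces $p$. Its mutual information is at most the average relative entropy between the two behaviours, and hence at most $S(\psi\|\rho)=E(\psi)$.

### B. Quantifying the cost of a state

Let $\mathcal I(\psi)$ be the supremum, over experiments, of the infimum of $I(X,Y:\Lambda)$ over causal models.

Let $\mathcal C(\psi)$ be the supremum, over experiments, of the communication needed to reproduce $p(a,b|x,y)$ exactly. Protocols may use shared randomness and any number of rounds. They are charged the expected number of bits on the worst pair of settings.

For $\psi=\sum_{i=1}^d\sqrt{p_i}\,|ii\rangle$, define

$$W(\psi)=\sum_{i=1}^d\log^+(d^2p_i).$$

By concavity, $W\le d\log(1+d)$.

**Theorem 1.** *There are constants $C,d_0$ such that, for all $d\ge d_0$ and all pure states $\psi\in\mathbb C^d\otimes\mathbb C^d$,*

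$$W(\psi)-28\,d\log\log d\;\le\;\mathcal I(\psi)\;\le\;\mathcal C(\psi)\;\le\;W(\psi)+Cd.$$

*The last two inequalities also hold for mixed states, with $p_i$ the eigenvalues of Bob's reduced state.*

The theorem gives the leading order whenever $W\gg d\log\log d$.

**Corollary 1.1.** *For $n$ ebits, both $\mathcal I$ and $\mathcal C$ equal $n2^n+O(2^n\log n)$. To leading order, no state of the same local dimension costs more.*

**Corollary 1.2.** *There are pure states of local dimension $d\to\infty$ whose retrocausal cost tends to zero while their causal cost is $(1+o(1))d\log d$.*

For the second corollary, take $p_1=1-\varepsilon$ and $p_i=\varepsilon/(d-1)$ for $i>1$, with $\varepsilon=(\log d)^{-2}$. Then $E(\psi)\to0$ and $W\ge(d-1)\log(d\varepsilon)$.

## III. Entropy and zeros of bilinear forms

From now on $\ell=\log d$, and $d$ is sufficiently large. Let $\mathbb D$ be the closed unit disc in $\mathbb C$. For a random vector $U\in\mathbb D^k$, write $D(U)\ge0$ for the relative entropy of its law with respect to the uniform law on $\mathbb D^k$. The conditional version $D(U|Z)$ is averaged over $Z$, so that

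$$D(U,V)=D(V)+D(U|V),\qquad D(U|Z)=D(U)+I(U:Z).$$

**Theorem 2.** *Let $d$ be sufficiently large, and let $c_1,\dots,c_d\ge0$ satisfy $\sum_ic_i^2\le1$. Put*

$$\beta(u,v)=\sum_ic_iu_iv_i,\qquad W=\sum_i\log^+(d^2c_i^2).$$

*Let $U,V$ be independent, with values in compact sets $\mathcal A,\mathcal B\subseteq\mathbb D^d$. Suppose that*

$$\mathbb E|\beta(U,V)|^2\le1\qquad\text{and}\qquad D(U)+D(V)\le W-23\,d\log\ell .$$

*Then $\beta(u,v)=0$ for some $u\in\mathcal A$ and $v\in\mathcal B$.*

The proof is in Appendix B. It reveals $V$ one block at a time. For each block it records two possible contributions to $\beta$, the actual one and a resampled one. Every combination of these alternatives remains attainable within $\mathcal A$, and recording them costs little entropy. The alternatives then steer $\beta$ very close to zero, and a few reserved coordinates remove the remaining error. The idea of keeping two alternatives at each step comes from the forbidden-intersection argument of Frankl and Rödl [13].

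To apply the theorem, we must pass from a vanishing probability density to an absence of zeros. This is a density-point argument of the kind used in [14].

**Lemma 3.** *Let $\beta\neq0$ be a bilinear form on $\mathbb C^d$. Let $U,V$ be independent with Lebesgue densities $f,g$, and suppose that*

$$\liminf_{t\to0}\,t^{-2}\Pr[|\beta(U,V)|\le t]=0.$$

*Then $U$ and $V$ lie almost surely in sets $\mathcal A$ and $\mathcal B$ such that $\beta$ has no zero on $\mathcal A\times\mathcal B$.*

*Proof.* Let $\mathcal A$ consist of the points $u$ with $\beta(u,\cdot)\ne0$ that are density points of $\{f\ge1/k\}$ for some integer $k$. Define $\mathcal B$ in the same way. Both sets have probability one. Suppose that $\beta(u_0,v_0)=0$ with $u_0\in\mathcal A$ and $v_0\in\mathcal B$, and choose one $k$ that serves for both points.

For small $r$ and $t\le r^2$, let $\Gamma$ be the set of pairs with $\|u-u_0\|\le r$, $\|v-v_0\|\le r$ and $|\beta(u,v)|\le t$. The constants below are independent of $r$ and $t$.

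Every section of $\Gamma$ at fixed $u$ or fixed $v$ has volume $O(t^2r^{2d-2})$. When $\|u-u_0\|$ is at most a sufficiently small multiple of $r$, the hyperplane $\beta(u,\cdot)=0$ passes within $r/2$ of $v_0$. Hence $\Gamma$ has volume $\Omega(t^2r^{4d-2})$.

It follows that deleting the pairs with $f(u)<1/k$ or $g(v)<1/k$ removes a fraction of $\Gamma$ that tends to zero with $r$, uniformly in $t$. Fixing a small $r$ gives $\Pr[|\beta|\le t]=\Omega(t^2)$, a contradiction. ∎

## IV. Bounding the measurement dependence

### A. The upper bounds

As in Barrett and Gisin [4], a protocol yields a model in which $\Lambda$ consists of the shared randomness and the transcript. Given the shared randomness, the probability of a transcript and outputs is a function of $(a,x)$ times a function of $(b,y)$. The settings are independent, so (2) holds. Transcripts are prefix-free, so $I(X,Y:\Lambda)$ is at most their expected length. Thus $\mathcal I\le\mathcal C$.

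To bound $\mathcal C$ we use successive refinement, in the spirit of [10]. Refine Bob's POVM into rank-one effects $|b\rangle\langle b|$, so that $\sum_b\|b\|^2=d$. Alice samples her outcome, and then samples a unit vector $\phi$ from a spectral decomposition of Bob's conditional state. In the eigenbasis of Bob's reduced state, $\mathbb E|\phi_i|^2=p_i$. Bob must output $b$ with probability $|\langle b|\phi\rangle|^2$.

Let $\phi^{(t)}$ be $\phi$ with its real and imaginary parts rounded down to multiples of $2^{-t}/d$. Then

$$\|\phi-\phi^{(t)}\|\le\varepsilon_t:=2^{-t}\sqrt{2/d}.$$

In round $0$, Alice sends $\phi^{(0)}$. Coordinate $i$ consists of two integers, each of mean absolute value at most $d\sqrt{p_i}+1$. For each integer she sends the sign, the lowest $\lceil\log^+(d\sqrt{p_i})\rceil$ bits, and the remaining quotient in unary. This takes $W+O(d)$ bits on average. Each later round takes $2d$ bits to reach the next $\phi^{(t)}$.

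After round $t$, Bob knows the numbers

$$q_t(b)=\max_{s\le t}\big(|\langle b|\phi^{(s)}\rangle|-\varepsilon_s\|b\|\big)_+^2\;\le\;|\langle b|\phi\rangle|^2 .$$

By Cauchy–Schwarz,

$$\sum_bq_t(b)\ge1-4\varepsilon_t\sum_b\|b\|\,|\langle b|\phi\rangle|\ge1-6\cdot2^{-t}.$$

Bob stops in round $t$ with output $b$ with overall probability $q_t(b)-q_{t-1}(b)$, where $q_{-1}=0$. He uses one bit per round to say whether he has stopped. The output law is exact and the expected number of rounds is bounded. Hence $\mathcal C\le W+O(d)$.

### B. The lower bound

Put $c_i=\sqrt{p_i}$. Choose finite lists of orthonormal bases, indexed by $r$, whose uniform distributions converge weakly to Haar measure. In experiment $r$, each party measures in a uniformly chosen basis from the list.

Let $u,v$ be the complex conjugates of the basis vectors obtained, so that $p(a,b|x,y)=|\beta(u,v)|^2$. Their joint law is $d^2|\beta|^2\,\sigma_r\otimes\sigma_r$. Here $\sigma_r$ is the law obtained from a uniform basis and a uniform outcome, and it converges to the uniform measure $\sigma$ on the unit sphere.

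**Passing to the limit.** For each experiment, take a causal model of cost at most $\mathcal I+1$. Given $\Lambda$, the vectors are independent, with some laws $\mu,\nu$. An outcome carries at most $\ell$ bits, so

$$\mathbb E\big[D(\mu\|\sigma_r)+D(\nu\|\sigma_r)\big]\le\mathcal I+1+2\ell .$$

Pairs of probability measures on the sphere form a compact metrizable space. The map $(\mu,\nu)\mapsto\mu\otimes\nu$ is continuous, and relative entropy is jointly lower semicontinuous. A subsequential limit therefore gives a random pair $(\mu,\nu)$ with

$$\mathbb E[\mu\otimes\nu]=d^2|\beta|^2\,\sigma\otimes\sigma,\qquad \mathbb E\big[D(\mu\|\sigma)+D(\nu\|\sigma)\big]\le\mathcal I+1+2\ell.\tag{3}$$

**Properties of the mixture.** Multiply the two vectors by independent radii, each distributed as the norm of a standard complex Gaussian vector. Call the results $\tilde U,\tilde V$. This turns $\sigma$ into the Gaussian law and preserves the relative entropies.

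Averaged over $(\mu,\nu)$, the pair has density $d^2|\beta(u,v)|^2/(\|u\|^2\|v\|^2)$ with respect to two independent Gaussian vectors. Three facts follow.

1. The Gaussian fourth moment of $\beta$ is $2(1+\sum_ip_i^2)\le4$, which gives $\mathbb E|\beta(\tilde U,\tilde V)|^2\le4$.
2. Each marginal is at most $d$ times the Gaussian law. So each vector leaves $\ell\,\mathbb D^d$ with probability at most $d^2e^{-\ell^2}$.
3. By dominated convergence, $\Pr[|\beta(\tilde U,\tilde V)|\le t]=o(t^2)$ as $t\to0$.

Apply Markov's inequality to the first two facts and Fatou's lemma to the third. With probability $1-O(\ell^{-2})$, the pair $(\mu,\nu)$ is such that, conditionally on it:

- $\mathbb E|\beta(\tilde U,\tilde V)|^2\le\ell^2$;
- each vector lies in $\ell\,\mathbb D^d$ with probability at least $1-1/(2d)$;
- the hypotheses of Lemma 3 hold.

**Applying Theorem 2.** Fix such a pair. By Lemma 3 and inner regularity, there are compact subsets of $\ell\,\mathbb D^d$, each of probability at least $1-1/d$, on whose product $\beta$ has no zero. Condition the vectors on these sets and divide them by $\ell$. The resulting $U,V$ satisfy $\mathbb E|\beta(U,V)|^2\le1$.

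On $\ell\,\mathbb D^d$, the Gaussian density is at most $\ell^{2d}$ times the uniform density. Therefore

$$D(U)\le\frac{D(\mu\|\sigma)+1}{1-1/d}+2d\log\ell,$$

and similarly for $V$. Since $\beta$ has no zero, Theorem 2 forces

$$D(\mu\|\sigma)+D(\nu\|\sigma)\ge(1-1/d)(W-27d\log\ell)-2 .$$

Average this in (3), using $W=O(d\ell)$. We obtain $\mathcal I\ge W-28d\log\ell$, which completes the proof of Theorem 1. ∎

## V. Relating the cost to the triangle network

A classical model of the network of [5] has three independent sources $\Lambda,Z_x,Z_y$. It generates $(A,X)$ from $(\Lambda,Z_x)$, $(B,Y)$ from $(\Lambda,Z_y)$, and $R$ from $(Z_x,Z_y)$.

For a given experiment, consider all classical network models that reproduce $p(a,b,x,y)$ exactly, and take the infimum of $H(X,Y|R)$ over them. Observing a smaller value certifies nonclassicality. Let $\mathcal T(\psi)$ be the supremum of this threshold over experiments on $\psi$.

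**Proposition 4.** *For pure states of large local dimension $d$,*

$$\mathcal T(\psi)=W(\psi)+O(d\log\log d).$$

*Proof.* Averaging a network model over $Z_x,Z_y$ gives (2). So (1) implies $\mathcal T\ge\mathcal I$.

Conversely, take a causal model. By Carathéodory's theorem, $\Lambda$ may be assumed finite at no extra cost. The strong functional representation lemma [15] provides a variable $Z_x$, independent of $\Lambda$, such that $X$ is a function of $(\Lambda,Z_x)$ and

$$H(X|Z_x)\le I(X:\Lambda)+\log\big(I(X:\Lambda)+1\big)+4 .$$

Construct $Z_y$ independently in the same way. Sample the outcomes locally and put $R=(Z_x,Z_y)$. Since $H(X,Y|R)\le H(X|Z_x)+H(Y|Z_y)$, we obtain $\mathcal T\le\mathcal I+2\log(\mathcal I+1)+8$. Theorem 1 finishes the proof. ∎

With ideal statistics, $n$ ebits therefore tolerate about $n2^n$ unrecorded bits of the settings. Combining (1) with a lower bound that is also valid for retrocausal models can never tolerate more than $n$.

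## VI. Discussion

The direction of the influence between source and settings changes the cost of a classical explanation exponentially. The retrocausal cost is at most the entanglement entropy. The causal cost depends on the zeros of the Born rule, and it can be nearly maximal for states that are almost unentangled. Up to $O(d\log\log d)$, giving up freedom of choice in a causal way costs as much as letting the parties communicate.

These statements concern exact statistics, and the logarithmic factor does not survive constant white noise. Consider the maximally entangled state at visibility $1-\delta$. Take $\Lambda$ to be a uniform unit vector $\chi$ in the cap $|\langle\chi|\phi\rangle|^2\ge1-\delta$, and let Bob apply the Born rule to $\chi$. The cap has measure $\delta^{d-1}$, and $|\chi\rangle\langle\chi|$ averages to the noisy conditional state. So $(d-1)\log(1/\delta)$ bits suffice.

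Our compactness argument gives no explicit number of settings, and $d_0$ is very large. It remains open to find explicit experiments attaining the bound, to determine how the cost varies with the error, and to decide whether the term $O(d\log\log d)$ can be reduced to $O(d)$.

## Appendix A: Two Fourier estimates

Write $u\cdot v=\sum_iu_iv_i$. For $\xi,z\in\mathbb C$, write $\langle\xi,z\rangle=\mathrm{Re}(\bar\xi z)$. Differential entropy is denoted by $h$.

If $U$ has density $f$ relative to the uniform law, define its *level* as $K=\lceil\log^+f(U)\rceil$. Since $t\log t\ge-1$, we have $\mathbb EK\le D(U)+2$.

The first estimate obtains regularity from Fourier decay, a standard method for distance sets [16].

**Lemma 5.** *Let $k\ge4$.*

*(i) Let $\mu,\nu$ be measures on $\mathbb C^k$ of mass at most one, with Lebesgue densities at most $2^a\pi^{-k}$ and $2^b\pi^{-k}$. Put $\Xi=2^{1+(a+b)/(2k)}$. The image of $\mu\otimes\nu$ under $u\cdot v$ has a $\Xi^3$-Lipschitz density. Each of its orthogonal projections onto a real line has density at most $\Xi$.*

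*(ii) For independent $U,V\in\mathbb D^k$,*

$$h(U\cdot V\,|\,V)\ge-5-\tfrac2k\big(D(U)+D(V)\big).$$

*Proof.* (i) Let $f,g$ be the densities. The Fourier transform of the image is $F(\xi)=\int\hat f(\xi\bar v)g(v)\,dv$. Cauchy–Schwarz and Plancherel give $|F(\xi)|\le(2\pi/|\xi|)^k\|f\|_2\|g\|_2$. Hence

$$|F(\xi)|\le\min\{1,(\Xi/|\xi|)^k\}.\tag{4}$$

Both claims follow by Fourier inversion.

(ii) First assume the density bounds of (i). Let $q_v$ be the density of $U\cdot v$, and let $U'$ be an independent copy of $U$. Then $\mathbb E|\hat q_V|^2$ is the Fourier transform of the law of $(U-U')\cdot V$, so it obeys (4). Plancherel gives $\mathbb E\int q_V^2\le\Xi^2$. By Jensen's inequality, $h(U\cdot V|V)\ge-2-(a+b)/k$.

In general, condition on the levels of $U$ and $V$, which cannot increase the entropy. Given $K=i$, we may take $a=i-\log\Pr[K=i]$. The mean of this value is

$$\mathbb EK+H(K)\le2\,\mathbb EK+1\le2D(U)+5 .$$

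The same holds for $b$, and averaging proves the claim. ∎

For the rest of the paper, set

$$m=\lceil\ell\rceil,\qquad\eta=2^{-\ell^5}.$$

Consider a list of at most $d$ complex numbers $s_j$, each of modulus at most $2m$. Call the list *$(N,w)$-spread* if, for every $\xi$ with $1/(2m)\le|\xi|\le\eta^{-4}$, at least $N$ indices satisfy

$$\operatorname{dist}(\langle\xi,s_j\rangle,2\pi\mathbb Z)\ge w.$$

A *signed sum* of the list is a number of the form $\frac12\sum_j\pm s_j$.

**Lemma 6.** *Let $d$ be large, and let the list be $(N,w)$-spread with $Nw^2\ge\ell^6$.*

*(i) Every $z$ with $|z|\le Nw/2$ is within $2m$ of a signed sum.*

*(ii) Every $z$ with $|z|\le2m$ is within $\eta$ of a signed sum.*

*Proof.* (i) The convex set $\sum_j[-\frac12,\frac12]s_j$ has support function at least $Nw/2$ in every unit direction. So $z=\sum_jt_js_j$ for some $|t_j|\le\frac12$. An extreme solution of these two real equations has at most two coefficients different from $\pm\frac12$. Rounding them changes the sum by at most $2m$.

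(ii) Choose the signs uniformly, and add Gaussian noise of standard deviation $\eta^2$ in each real coordinate. The density of the result at $z$ is

$$\frac1{4\pi^2}\int\cos\langle\xi,z\rangle\;e^{-\eta^4|\xi|^2/2}\prod_j\cos\frac{\langle\xi,s_j\rangle}2\;d\xi .$$

Split the integral into three ranges.

- For $|\xi|\le1/(2m)$ the integrand is positive, and for $|\xi|\le1/d$ it is at least $1/2$. This range contributes at least $d^{-2}$.
- For $1/(2m)\le|\xi|\le\eta^{-4}$ the product has modulus at most $e^{-Nw^2/8}$. This range contributes at most $\pi\eta^{-8}e^{-\ell^6/8}=o(d^{-2})$ in modulus.
- The remaining Gaussian tail is also $o(d^{-2})$.

The density at $z$ is therefore at least $d^{-3}$. If no signed sum were within $\eta$ of $z$, it would be at most $\eta^{-4}e^{-1/(2\eta^2)}<d^{-3}$. ∎

## Appendix B: Proof of Theorem 2

### 1. Arranging the coordinates

Round each nonzero $c_i$ up to a power of two. Shrink the $i$th coordinate of $U$ and of $\mathcal A$ by the same factor. The values of $\beta$ are unchanged, and $D(U)$ grows by at most $2d$. We now have $c_i\le1$ and $\sum_ic_i^2\le4$. We keep the original value of $W$.

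Call the $k=\lceil d/\ell\rceil$ coordinates of largest weight the *tail*. The hypothesis forces $W\ge23d\log\ell$, while each coordinate contributes at most $2\ell$ to $W$. So all tail weights exceed $1/d$. Every other weight satisfies $c^2\le4\ell/d$.

Put

$$\gamma(c)=\log(d^2c^2)-22\log\ell.$$

The non-tail coordinates with $\gamma(c)\ge0$ have at most $\ell$ distinct weights, and they all satisfy $\gamma(c)\le\ell-1$. Divide the coordinates of each such weight into blocks of size $m$, leaving fewer than $m$ over. Number the blocks $1,\dots,n$, and let $\gamma_j$ be the value of $\gamma$ on block $j$. Call all remaining non-tail coordinates *frozen*.

The tail and the leftover coordinates contribute $O(d)$ to $W$. Hence

$$m\sum_j\gamma_j\ge W-22d\log\ell-O(d).\tag{5}$$

From here on, $U_j$ and $V_j$ denote blocks. The subscript $>j$ refers to the later blocks together with the tail.

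### 2. Recording two alternatives for each block

Let $\mathcal F_0$ be generated by the frozen coordinates of $U$ and $V$. For $j=1,\dots,n$, use fresh randomness to draw $U'_j$ from the conditional law of $U_j$ given $(\mathcal F_{j-1},U_{>j})$. Put

$$T_j=U_j\cdot V_j,\qquad T'_j=U'_j\cdot V_j,\qquad S_j=T'_j-T_j .$$

Let $\mathcal F_j$ be generated by $\mathcal F_{j-1}$ and $(V_j,T_j,T'_j)$.

Given $\mathcal F_j$, the vectors $U_{>j}$ and $V_{>j}$ are independent. This follows by induction: once $\mathcal F_{j-1}$ and $V_j$ are fixed, $T_j$ and $T'_j$ depend only on the $U$ side. For the same reason, they carry no further information about $V_{>j}$. Note also that $|S_j|\le2m$ and $\mathbb E[S_j|\mathcal F_{j-1}]=0$.

Let $\mathcal A_0$ be the section of $\mathcal A$ at the frozen coordinates of $U$. Define recursively

$$\mathcal A_j=\{z:\ \exists\,u,u'\text{ with }(u,z),(u',z)\in\mathcal A_{j-1},\ u\cdot V_j=T_j,\ u'\cdot V_j=T'_j\}.$$

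These sets are compact, and membership is a closed condition jointly in $z$ and the recorded data.

Given $\mathcal F_{j-1}$, the pairs $(U_j,U_{>j})$ and $(U'_j,U_{>j})$ have the same law. So by induction $U_{>j}\in\mathcal A_j$ almost surely. Working backwards through the definition gives the following property.

**(Completion)** *Take any $z\in\mathcal A_n$ and any choices $t_j\in\{T_j,T'_j\}$. Then some $u\in\mathcal A$ has tail $z$, agrees with $U$ on the frozen coordinates, and satisfies $u_j\cdot V_j=t_j$ for all $j$.*

### 3. The entropy balance

Put

$$\Delta_j=D(U_{>j}|\mathcal F_j)+D(V_{>j}|\mathcal F_j).$$

By the chain rule and the hypothesis, $\Delta_0\le W-23d\log\ell+2d$.

Let $G_j\ge0$ be the value of $D(U_j|U_{>j})+D(V_j)$ computed in the conditional law given $\mathcal F_{j-1}$. It is an $\mathcal F_{j-1}$-measurable random variable. The chain rule gives

$$\Delta_j=\Delta_{j-1}-\mathbb EG_j+I(U_{>j}:T_j,T'_j\mid\mathcal F_{j-1},V_j).$$

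The variables $T_j,T'_j$ lie in a disc of radius $m$. Given $(\mathcal F_{j-1},V_j,U_{>j})$, they are independent and identically distributed. By Lemma 5(ii), the mutual information is therefore at most $2\log(\pi m^2)+10+4\,\mathbb EG_j/m$.

Summing over the $n\le d/m$ blocks gives

$$\Delta_n+(1-4/m)\sum_j\mathbb EG_j\le\Delta_0+O(d).$$

Since $\Delta_0=O(d\ell)$, it follows that

$$\Delta_n=O(d\ell),\qquad\sum_j\mathbb EG_j\le W-23d\log\ell+O(d).\tag{6}$$

Call block $j$ *good* if $G_j\le m\gamma_j$. We have $\mathbb EG_j\ge m\gamma_j\Pr[j\text{ is not good}]$. So (5) and (6) imply

$$\sum_jm\gamma_j\Pr[j\text{ is good}]\ge d\log\ell-O(d)\ge2d .$$

The number of good blocks thus has mean at least $2d/(m\ell)$, and it never exceeds $d/m$. With probability at least $1/\ell$, it is at least $d/(m\ell)$. There are at most $\ell$ distinct weights. So, with $N_0=\lfloor d/(4\ell^3)\rfloor$,

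$$\Pr[\text{some weight has at least }2N_0\text{ good blocks}]\ge1/\ell.\tag{7}$$

### 4. Good blocks give spread lists

For a block weight $c$, put $w_c=\ell^6/(dc)$. We claim that if block $j$ is good and has weight $c$, then for every fixed $\xi$ with $|\xi|\ge1/(2m)$,

$$\Pr\big[\operatorname{dist}(\langle\xi,S_j\rangle,2\pi\mathbb Z)\ge2w_c\ \big|\ \mathcal F_{j-1}\big]\ge\frac1{2\ell}.\tag{8}$$

To prove this, condition on $\mathcal F_{j-1}$. Let $K$ be the level of $U_j$ in its conditional law given $U_{>j}$, and let $L$ be the level of $V_j$. Then $\mathbb E[K+L]\le m\gamma_j+4$. With $g=\lceil m(\gamma_j+1)\rceil$, Markov's inequality gives

$$\Pr[K+L\le g]\ge\frac{1-4/m}{\gamma_j+1}\ge\frac{1-4/m}\ell .$$

Split this event into the $g+1=O(\ell^2)$ events $\{K=a,\ L\le g-a\}$. For each of them, condition on $(U_{>j},U'_j)$ and apply Lemma 5(i) to the restricted laws of $U'_j-U_j$ and $V_j$. On that event, $\langle\xi/|\xi|,S_j\rangle$ has a subprobability density at most

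$$4\cdot2^{\gamma_j/2}=4dc\,\ell^{-11}.$$

The points $s\in[-2m,2m]$ with $\operatorname{dist}(|\xi|s,2\pi\mathbb Z)<2w_c$ form a set of length $O(mw_c)$. So the probability that $K+L\le g$ and the distance in (8) is below $2w_c$ is

$$O(\ell^2\cdot dc\,\ell^{-11}\cdot mw_c)=O(\ell^{-2}).$$

This proves (8).

Let $J_c$ consist of the first $N_0$ good blocks of weight $c$, and let $J'_c$ consist of the next $N_0$. Either set may be incomplete. Whether $j$ belongs to one of them is determined by $\mathcal F_{j-1}$. Put $N=d/(20\ell^4)$.

Fix $\xi$, and call block $j$ a success if the event in (8) occurs. By (8) and comparison with a binomial variable, the probability that a given one of these sets is complete but has fewer than $N$ successes is at most $e^{-N_0/(16\ell)}$.

Take a union bound over the weights and over a $w_c/(2m)$-net of the annulus $1/(2m)\le|\xi|\le\eta^{-4}$. The net has $2^{O(\ell^5)}$ points, and moving to the nearest net point changes $\langle\xi,S_j\rangle$ by at most $w_c$. So, except with probability $O(\ell^{-2})$:

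**(a)** For every complete $J_c$ or $J'_c$, the corresponding list of the $S_j$ is $(N,w_c)$-spread.

Next, $c\sum_{j\in J_c\cup J'_c}S_j$ is a sum of martingale differences, with second moment at most $8N_0m^2c^2$. The weights are distinct powers of two with $c^2\le4\ell/d$, so these moments add up to $O(1)$. Use Chebyshev's inequality together with the hypothesis on $\beta$. Except with probability $O(\ell^{-2})$:

**(b)** $|\beta(U,V)|\le\ell$, and $\big|c\sum_{j\in J_c\cup J'_c}S_j\big|\le\ell$ for every block weight $c$.

### 5. The tail can correct a small error

Let $\beta_*$ be the restriction of $\beta$ to the tail. Let $\mathcal B_n$ be the section of $\mathcal B$ at the non-tail coordinates of $V$. Given $\mathcal F_n$, the two tails are independent and lie in $\mathcal A_n$ and $\mathcal B_n$.

By (6) and Markov's inequality, their conditional levels are both at most $d\ell^3$, except with probability $O(\ell^{-2})$. Restrict the two conditional laws to these levels, and absorb the weights into the first vector. The weights exceed $1/d$, so this multiplies its density bound by at most $d^{2k}$.

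Lemma 5(i) now applies with $\Xi\le2^{\ell^4+\ell+1}$. It shows that the restricted law of $\beta_*(U_{>n},V_{>n})$ has a $\Xi^3$-Lipschitz density $q$.

This density is supported in a disc of radius $d$, so the set where $q\le d^{-3}$ carries mass at most $\pi/d$. Around any point where $q>d^{-3}$, the density is positive on the closed disc of radius $\eta$, because $\eta\,\Xi^3<d^{-3}$. Moreover, the support of $q$ lies in the compact set $\beta_*(\mathcal A_n,\mathcal B_n)$. So, except with probability $O(\ell^{-2})$:

**(c)** The set $\beta_*(\mathcal A_n,\mathcal B_n)$ contains the closed disc of radius $\eta$ around $\beta_*(U_{>n},V_{>n})$.

### 6. Reaching zero

The event in (7) has probability at least $1/\ell$, while (a), (b) and (c) fail with total probability $O(\ell^{-2})$. Fix an outcome on which all four hold, and a weight $c$ for which $J_c$ and $J'_c$ are complete. Then

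$$Nw_c^2\ge\ell^7/80\ge\ell^6,\qquad Nw_c/2=\ell^2/(40c).$$

By (b), the number

$$z=-\frac{\beta(U,V)}c-\frac12\sum_{j\in J_c\cup J'_c}S_j$$

satisfies $|z|\le2\ell/c\le Nw_c/2$.

Apply Lemma 6(i) to $J_c$, and then apply Lemma 6(ii) to $J'_c$ and the remaining error. This gives a signed sum over $J_c\cup J'_c$ within $\eta$ of $z$. Let $P$ be the set of indices with a plus sign. Then

$$\delta:=\beta(U,V)+c\sum_{j\in P}S_j\qquad\text{satisfies}\qquad|\delta|\le\eta .$$

By (c), there are $u_*\in\mathcal A_n$ and $v_*\in\mathcal B_n$ with

$$\beta_*(u_*,v_*)=\beta_*(U_{>n},V_{>n})-\delta.$$

Use (Completion) to extend $u_*$ to some $u\in\mathcal A$, choosing $t_j=T'_j$ for $j\in P$ and $t_j=T_j$ otherwise. Let $v\in\mathcal B$ be $V$ with its tail replaced by $v_*$. Then

$$\beta(u,v)=\beta(U,V)+c\sum_{j\in P}S_j-\delta=0 .\qquad∎$$

## References

[1] J. S. Bell, Physics **1**, 195 (1964).

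[2] C. H. Brans, Int. J. Theor. Phys. **27**, 219 (1988).

[3] M. J. W. Hall, Phys. Rev. Lett. **105**, 250404 (2010); Phys. Rev. A **84**, 022102 (2011).

[4] J. Barrett and N. Gisin, Phys. Rev. Lett. **106**, 100406 (2011).

[5] R. Chaves *et al.*, "Causal networks and freedom of choice in Bell's theorem," PRX Quantum **2**, 040323 (2021), arXiv:2105.05721.

[6] T. Fritz, New J. Phys. **14**, 103001 (2012).

[7] G. Moreno *et al.*, "Bounding freedom of choice via causal network embeddings," arXiv:2611.14791 (2026).

[8] M. J. W. Hall and C. Branciard, Phys. Rev. A **102**, 052228 (2020).

[9] G. Brassard, R. Cleve and A. Tapp, Phys. Rev. Lett. **83**, 1874 (1999).

[10] S. Massar, D. Bacon, N. J. Cerf and R. Cleve, Phys. Rev. A **63**, 052305 (2001).

[11] A. Montina, Phys. Rev. A **84**, 060303(R) (2011).

[12] A. Grudka *et al.*, "Quantifying contextuality," Phys. Rev. Lett. **112**, 120401 (2014).

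[13] P. Frankl and V. Rödl, "Forbidden intersections," Trans. Amer. Math. Soc. **300**, 259 (1987).

[14] E. DeCorte and O. Pikhurko, "Spherical sets avoiding a prescribed set of angles," Int. Math. Res. Not. **2016**, 6095.

[15] C. T. Li and A. El Gamal, IEEE Trans. Inf. Theory **64**, 6967 (2018).

[16] P. Mattila and P. Sjölin, "Regularity of distance measures and sets," Math. Nachr. **204**, 157 (1999).
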